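\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\GM}{\operatorname{GM}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Dimension-Optimal Regret for Linear and Kernel MDPs\\ with Lipschitz Dynamic Risk Measures}
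\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning under dynamic risk measures when the transition kernel is linear in a known feature map of finite or infinite dimension. For every Lipschitz dynamic risk measure and every fixed sequence of initial states, we give a polynomial-time algorithm that uses no simulator and has regret $\tO(H^3\cL\sqrt{\gamma_KK})$ over $K$ episodes of length $H$. Here $\gamma_K$ is the information gain of the features, and $\cL$ grows as the square root of the product of the Lipschitz constants. The number of actions $A$ enters only logarithmically. In dimension $d$ the bound is $\tO(H^3\cL\sqrt{dK})$, and we prove a lower bound that matches it in $d$, $K$ and $\cL$. The result improves known rates even for the expected return. It replaces $d\sqrt K$ by $\sqrt{dK}$ in linear MDPs with polynomially many actions, and it attains the kernel bandit rate in kernel MDPs, which was posed as an open problem. The main tool is a multiplicative policy update that bounds the uncertainty of all policies by a geometric mean of $O(H\log A)$ on-policy uncertainties.
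\end{abstract}

\section{Introduction}

Most of the theory of reinforcement learning (RL) concerns the expected return. This criterion is inadequate when rare bad outcomes matter more than their probability suggests, as in finance and medicine. A \emph{dynamic risk measure} (DRM) replaces the expectation in each step of the Bellman equation by a risk measure \citep{rus10}. The resulting objective is time-consistent and can be optimized by dynamic programming.

\citet{liang23} showed that Lipschitz continuity of the risk measures suffices for learning in a tabular Markov decision process (MDP). With $S$ states, $A$ actions and $K$ episodes, their regret is of order $\sqrt{S^2AK}$ times the product of the Lipschitz constants. They left two questions. The first is whether this bound can be improved. The second is whether the theory extends to function approximation, and in particular to linear features, despite the nonlinearity of the risk measure. The second question decides whether such guarantees apply to large or continuous state spaces.

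We answer both questions for linear MDPs \citep{jin20} and for their infinite-dimensional version, kernel MDPs. As a function of the dimension and the number of episodes, the regret under any Lipschitz DRM turns out to be that of a finite-armed contextual bandit.

The first difficulty is statistical dependence. Optimistic value iteration regresses a value function on data that helped to produce it, so its analysis needs a cover of all possible value functions. This is already costly for the mean, and for many kernels it makes the bound vacuous. Under a DRM, the value depends on the whole next-step distribution function, which has a separate coefficient vector for each threshold. The class to be covered is then nonparametric even when $d$ is finite. We avoid covering by assigning episodes at random to an ordered list of datasets. Each policy is computed only from datasets that precede the ones it feeds.

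This creates a second difficulty. A policy cannot react to its own data, so it learns only its own uncertainty. Yet to discard an action we must bound the uncertainty of every policy. The list must also be short, since its length enters the regret, so we cannot afford one policy per feature direction. We resolve this with a multiplicative update: each policy reweights the actions of its predecessor by their squared uncertainty. After $O(H\log A)$ updates, the geometric mean of the on-policy uncertainties bounds the uncertainty of all policies, whatever the dimension. We propagate uncertainty through a coherent risk measure that dominates the increments of the given one. This also reduces the product of the Lipschitz constants to its square root.

Our contributions are the following.

\textbf{1.} We give a polynomial-time algorithm for linear and kernel MDPs with any Lipschitz DRM, with regret $\tO(H^3\cL\sqrt{\gamma_KK})$ for every $K$. It needs no simulator, no convexity of the risk measure and no covering assumption.

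\textbf{2.} We prove a lower bound of order $\cL\sqrt{dK}/H$. The minimax regret over $d$-dimensional linear MDPs and DRMs with given Lipschitz constants is therefore $\cL\sqrt{dK}$, up to logarithms and a power of $H$.

\textbf{3.} For the expected return we obtain regret $\tO(\mathrm{poly}(H)\sqrt{dK})$ in linear MDPs and $\tO(\mathrm{poly}(H)\sqrt{\gamma_KK})$ in kernel MDPs. The latter is the rate in $K$ asked for by \citet{vak24}.

The initial states may be arbitrary, but they must not depend on the learner's past trajectories. We do not obtain the optimal power of $H$.

\subsection{Related Work}

\paragraph{Regret bounds with DRMs in tabular MDPs.}
\citet{du23} treat the iterated conditional value at risk (CVaR) and show that exponential dependence on $H$ can be necessary. \citet{xu23} treat optimized certainty equivalents (OCEs), and obtain the square root of the product of the Lipschitz constants by a change of measure specific to OCEs. We work in the Lipschitz framework of \citet{liang23}. Like them, we control estimation errors in the supremum distance and propagate them with the Wasserstein Lipschitz constant.

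\paragraph{DRMs with function approximation.}
The closest work is \citet{lam23}, who study coherent DRMs with kernel features. They assume a simulator that returns repeated next-state samples. \citet{chen24} treat iterated CVaR in linear mixture MDPs and in model classes of bounded eluder dimension and covering number. A linear MDP need not belong to such a class, because its next-state measures are unrestricted. \citet{rus26} obtain regret $\tO(d^{3/2}Hm^{H-1}\sqrt K)$ for mini-batch risk measures of batch size $m$, under a multipattern assumption on the risk-averse problem.

\paragraph{Risk-neutral RL with linear and kernel features.}
In linear MDPs, regret $\tO(d\sqrt{H^3K})$ is attainable \citep{he23,aga23}. The matching lower bound uses exponentially many actions \citep{zhou21}. In kernel MDPs, the bound of \citet{yang20} contains the covering number of the optimistic value functions and can exceed $K$. \citet{vak23} study domain partitioning for kernels with polynomial eigendecay. \citet{vak24} later asked whether sublinear regret, and the kernel bandit rate, are attainable under the kernel assumption alone. \citet{kay25} obtain reward-free sample complexity bounds and, as we do, keep one transition per episode to preserve independence.

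\paragraph{Origins of the techniques.}
For finite-armed contextual bandits with contexts fixed in advance, the rates $\sqrt{dK}$ and $\sqrt{\gamma_KK}$ come from elimination with a separate dataset for each accuracy level \citep{auer02,chu11,valko13}. Our levels follow this idea. Our policy update is an MDP analogue of the multiplicative algorithm for optimal design \citep{sil78}, and it resembles the reward-weighted update of \citet{day97}. The telescoping product in its analysis was used for John ellipsoids by \citet{coh19}. Linear regression of distribution functions is studied by \citet{zhang24}. To our knowledge, passing geometric means through the Bellman recursion to certify exploration is new.

Section~\ref{sec:pre} sets up the problem and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:main} states the results, Section~\ref{sec:pf} outlines the main proof, and Section~\ref{sec:con} concludes. Complete proofs are in the appendices.

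\section{Preliminaries}\label{sec:pre}

\paragraph{Notations.}
Let $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The geometric mean of $y_1,\dots,y_J\ge0$ is $\GM_j\,y_j=(\prod_jy_j)^{1/J}$. The set of distributions on $[0,M]$ is $\mathscr D([0,M])$, and we identify a distribution with its cumulative distribution function (CDF). The symbol $\tO$ hides polylogarithmic factors, including powers of $\log A$, but no power of $H$.

\paragraph{Static risk measure.}
A risk measure $\rho$ assigns a number to each bounded random variable and depends only on its law. We require that it is monotone, that $\rho(X+c)=\rho(X)+c$ for constants $c$, and that $\rho(0)=0$. It then maps $\mathscr D([0,M])$ into $[0,M]$. We write $\rho(V,P)$ for the risk of $V(s')$ when $s'\sim P$.

\paragraph{Lipschitz continuity.}
For CDFs $F$ and $G$, let $\norm{F-G}_\infty=\sup_y|F(y)-G(y)|$ and $\norm{F-G}_1=\int|F(y)-G(y)|\,dy$. The latter is the Wasserstein distance. On $\mathscr D([0,M])$ we have $\norm{F-G}_1\le M\norm{F-G}_\infty$. So a Lipschitz constant $L$ for $\norm\cdot_1$ gives the constant $ML$ for $\norm\cdot_\infty$.

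\paragraph{Episodic MDP.}
The state space $\cS$ is a standard Borel space, and the action set $\cA$ has $A\ge2$ elements. There are $K\ge2$ episodes of length $H\ge2$. We write $x=(s,a)$. The rewards $r_h(x)\in[0,1]$ are known and measurable. The transition kernels $P_h(x)$ are unknown, and $P_hf(x)$ denotes the mean of $f$ under $P_h(x)$. The initial states $s_1^1,\dots,s_1^K$ form an arbitrary unknown sequence that is fixed before the interaction. By conditioning, this includes i.i.d.\ initial states.

\paragraph{Dynamic programming with DRM.}
Given risk measures $\rho_1,\dots,\rho_{H-1}$, a deterministic policy $\pi=(\pi_h)_{h\in[H]}$ has values $V_H^\pi(s)=r_H(s,\pi_H(s))$ and
\[
Q_h^\pi(x)=r_h(x)+\rho_h\big(V_{h+1}^\pi,P_h(x)\big),\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)).
\]
The optimal values $Q_h^*,V_h^*$ satisfy the same recursion with a maximum over actions. All values at step $h$ lie in $[0,H-h+1]$.

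\paragraph{Regret.}
In episode $k$ the learner selects a deterministic policy $\pi^k$, possibly at random, and observes one trajectory from $s_1^k$. Its regret is
\[
\Reg(K)=\sum_{k=1}^K\Big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\Big).
\]

\section{Algorithm}\label{sec:alg}

We make one assumption on the risk measures and one on the transitions.

\begin{assumption}\label{asp:rm}
For each $h\in[H-1]$, $\rho_h$ is $L_{1,h}$-Lipschitz for $\norm\cdot_1$ on $\mathscr D([0,H-h])$.
\end{assumption}

This holds for CVaR, for spectral and distortion risk measures with bounded weights, for OCEs with Lipschitz utilities and for the entropic risk measure \citep{liang23}. Comparing point masses shows that $L_{1,h}\ge1$. We put
\begin{equation}\label{eq:L}
L_{\infty,h}=(H-h)L_{1,h},\qquad \tilde L_{1,h}=\prod_{i=1}^hL_{1,i},\qquad \cL=\sum_{h=1}^{H-1}L_{\infty,h}\sqrt{\tilde L_{1,h-1}} .
\end{equation}

\begin{assumption}\label{asp:lin}
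The learner knows a number $B$ and a measurable map $\phi$ from $\cS\times\cA$ into the unit ball of a separable Hilbert space. For each $h$ and each measurable $f:\cS\to[0,1]$ there is a vector $\theta$ with $\norm\theta\le B$ and $P_hf(x)=\langle\phi(x),\theta\rangle$ for all $x$.
\end{assumption}

\begin{remark}
The $d$-dimensional linear MDPs of \citet{jin20} satisfy Assumption~\ref{asp:lin} with $B=\sqrt d$. Tabular MDPs are the case $d=SA$. The assumption also holds for kernel MDPs, in which $P_h(x)$ has a density $p_h(s'|x)$ with respect to a fixed probability measure and each $p_h(s'|\cdot)$ has norm at most $B$ in a reproducing kernel Hilbert space. Taking $f=1$ shows that $\norm{\phi(x)}\ge1/B$.
\end{remark}

The complexity of the features is measured by the information gain
\[
\gamma_K=\sup_{x_1,\dots,x_K}\log\det\Big(I+B^2\big[\langle\phi(x_i),\phi(x_j)\rangle\big]_{i,j\in[K]}\Big).
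\]
In dimension $d$ we have $\gamma_K\le d\log(1+KB^2/d)$. The algorithm does not need to know $\gamma_K$.

\subsection{Estimating the Value Distribution}

A dataset $\cD=\{(x_i,s_i')\}$ consists of \emph{inputs} $x_i$ and \emph{outputs} $s_i'$. Define
\[
\Lambda=B^{-2}I+\sum_i\phi(x_i)\phi(x_i)^\top,\qquad
w_i(x)=\phi(x)^\top\Lambda^{-1}\phi(x_i),\qquad
u_\cD(x)=\sqrt{\phi(x)^\top\Lambda^{-1}\phi(x)} .
\]
These quantities depend only on the inputs. For a \emph{target} $V:\cS\to[0,M]$, ridge regression estimates the CDF of $V$ under $P_h(x)$ by $\tilde F(y)=\sum_iw_i(x)\,\bI\{V(s_i')\le y\}$. The weights can be negative, so we turn $\tilde F$ into an element of $\mathscr D([0,M])$ by setting
\[
\hat F_{\cD}^{M}[V,x](y)=\begin{cases}1\wedge\max_{z\le y}\tilde F(z),&y<M,\\ 1,&y\ge M.\end{cases}
\]

To propagate uncertainty we use the mean of the upper $1/L_{1,h}$ tail. For a CDF $F$ on $[0,\infty)$ and a bounded function $f\ge0$, let
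\[
\tau_h(F)=\int_0^\infty\min\big\{1,L_{1,h}(1-F(y))\big\}\,dy,\qquad \cT_hf(x)=\tau_h\big(f,P_h(x)\big).
\]
The operator $\cT_h$ bounds the increments of $\rho_h$ (Lemma~\ref{lem:env}). Since $\tau_h$ is itself Lipschitz, it can be estimated by the same regression.

\subsection{\texttt{GME-DRM}}

We call the algorithm Geometric-Mean Elimination (\texttt{GME-DRM}). Its parameters are
\begin{equation}\label{eq:par}
N=\lceil\log_2K\rceil,\qquad J=\lceil H\log_2A\rceil,\qquad
\iota=16+\log\frac{KNJA^H}{\delta},\qquad p_\ell=\frac{2^{\ell-1}}{2^N-1}.
\end{equation}
The confidence width of a dataset $\cD$ at step $h$ is $b_h(x;\cD)=2\sqrt\iota\,L_{\infty,h}\,u_\cD(x)$.

There are $N$ \emph{levels}. Level $\ell$ uses only actions from \emph{active sets} $\cA_h^\ell(s)$, and passes smaller sets to level $\ell+1$. Each level has $J$ \emph{stages}. Stage $j$ has a randomized policy $\pi^{\ell,j}$ and, for each step $h\in[H-1]$, two datasets. The \emph{steering} dataset $\cD_h^{\ell,j}$ is used to build the next policy. The \emph{evaluation} dataset $\cE_h^{\ell,j}$ is used to estimate values. We write $\cE_h^\ell=\bigcup_j\cE_h^{\ell,j}$, keeping repeated entries.

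\begin{algorithm}[t]
\caption{\texttt{GME-DRM}}\label{alg:main}
\begin{algorithmic}[1]
\State Input: $(\rho_h,L_{1,h})_{h\in[H-1]}$, $\phi$, $B$, $K$, $\delta$. All datasets start empty.
\For{$k=1:K$}
\State Run \texttt{PLAN} on the current datasets
\State Draw $\ell$ with probability $p_\ell$, then draw one of the $2J(H-1)$ datasets $\cD_h^{\ell,j},\cE_h^{\ell,j}$ uniformly
\State Draw $\chi_1,\dots,\chi_{H-1}$ independently and uniformly from $(0,1)$
\State Let $\pi_i^k(s)$ be the $\chi_i$-quantile of $\pi_i^{\ell,j}(\cdot|s)$ for $i<H$, and let $\pi_H^k(s)$ maximize $r_H(s,\cdot)$
\State Play $\pi^k$ and add the single transition $((s_h^k,a_h^k),s_{h+1}^k)$ to the drawn dataset
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\texttt{PLAN}}\label{alg:plan}
\begin{algorithmic}[1]
\State $\cA_h^1(\cdot)\gets\cA$ for $h\in[H-1]$
\For{$\ell=1:N$}
\State $\pi_h^{\ell,1}(\cdot|s)\gets$ uniform on $\cA_h^\ell(s)$ for $h\in[H-1]$
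\For{$j=1:J$}\Comment{exploration}
\State $U_H^{\ell,j}\gets0$
\For{$h=H-1:1$}
\State $F_x\gets\hat F^{2(H-h)}_{\cD_h^{\ell,j}}[U_{h+1}^{\ell,j},x]$
\State $Z_h^{\ell,j}(x)\gets\min\big\{2(H-h),\ \tau_h(F_x)+2b_h(x;\cD_h^{\ell,j})+2b_h(x;\cE_h^{\ell,j})\big\}$
\State $U_h^{\ell,j}(s)\gets\big(\sum_a\pi_h^{\ell,j}(a|s)\,Z_h^{\ell,j}(s,a)^2\big)^{1/2}$
\State $\pi_h^{\ell,j+1}(a|s)\gets\pi_h^{\ell,j}(a|s)\,Z_h^{\ell,j}(s,a)^2/U_h^{\ell,j}(s)^2$
\EndFor
\EndFor
\State $\hat V_H^\ell(s)\gets\max_ar_H(s,a)$ and $W_H^\ell\gets0$
\For{$h=H-1:1$}\Comment{elimination}
\State $\hat Q_h^\ell(x)\gets r_h(x)+\rho_h\big(\hat F^{H-h}_{\cE_h^\ell}[\hat V_{h+1}^\ell,x]\big)$ and $\hat V_h^\ell(s)\gets\max_{a\in\cA_h^\ell(s)}\hat Q_h^\ell(s,a)$
\State $W_h^\ell(s)\gets\min\big\{H-h,\ A^{(H-h)/(2J)}\,\GM_j\,U_h^{\ell,j}(s)\big\}$
\State $\cA_h^{\ell+1}(s)\gets\big\{a\in\cA_h^\ell(s):\hat Q_h^\ell(s,a)\ge\hat V_h^\ell(s)-2W_h^\ell(s)\big\}$
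\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} assigns each episode to a dataset without looking at any data. The quantiles refer to a fixed order on $\cA$. They make $\pi^k$ deterministic while preserving the trajectory law of $\pi^{\ell,j}$.

In Algorithm~\ref{alg:plan}, the functions $Z^{\ell,j}$ and $U^{\ell,j}$ measure the uncertainty that $\pi^{\ell,j}$ meets in the rest of the episode. They are positive for $h<H$, so the update is well defined. The geometric mean $W^\ell$ then serves as an error bound for the value estimates $\hat Q^\ell$. The exploration loop reads only the inputs of the evaluation datasets of its own level. All functions are evaluated on demand, as described in Appendix~\ref{app:sub}.

\section{Main Results}\label{sec:main}

\subsection{Regret Upper Bound}

\begin{theorem}[Regret upper bound]\label{thm:ub}
Let Assumptions~\ref{asp:rm} and~\ref{asp:lin} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
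\[
\Reg(K)\le C\,H^{3/2}\,\iota\,\cL\,\sqrt{(\gamma_K+\iota)K},
\]
where $C$ is an absolute constant and $\iota=O(H\log A+\log(K/\delta))$. The algorithm uses $\mathrm{poly}(K,H,A)$ arithmetic operations, root extractions, inner products of features, and evaluations of the $\rho_h$ on distributions with at most $K$ atoms.
\end{theorem}

Substituting bounds on $\gamma_K$ gives the following.

\begin{corollary}\label{cor:rates}
In a $d$-dimensional linear MDP the regret is $\tO(H^3\cL\sqrt{dK})$. In a kernel MDP with $\gamma_K=\tO(K^a)$ it is $\tO(H^3\cL K^{(1+a)/2})$, which is sublinear for every $a<1$. For the expected return, $\cL\le H^2$.
\end{corollary}

\begin{remark}[Continuous actions]\label{rem:cont}
Suppose that the action set is $[0,1]^m$, and that $\phi$ and the $r_h$ are H\"older continuous in the action, uniformly in the state. If two actions have features and rewards within $\epsilon$, their value distributions are within $B\epsilon$ in $\norm\cdot_\infty$. Their $Q_h^*$-values are then within $(1+BL_{\infty,h})\epsilon$. By monotonicity and translation invariance these losses add over the steps. So a grid with $\log A=O(m\log(KBH\max_hL_{1,h}))$ costs at most $1$ in total regret, and Theorem~\ref{thm:ub} applies to the grid.
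\end{remark}

\subsection{Regret Lower Bound}

\begin{theorem}[Minimax lower bound]\label{thm:lb}
Let $d\ge4$, $H\ge2$ and $L_{1,1},\dots,L_{1,H-1}\ge1$. Define $\cL$ by \eqref{eq:L} and let $K\ge d\cL^2$. There is a DRM satisfying Assumption~\ref{asp:rm} with these constants such that every algorithm has
\[
\bE[\Reg(K)]\ge\frac{\cL}{72H}\sqrt{dK}
\]
on some $d$-dimensional linear MDP with two actions and $B=\sqrt d$. If instead every $\rho_h$ is CVaR at level $\alpha$, so that $L_{1,h}=1/\alpha$, the same holds with the bound $\frac1{72}\sqrt{dK/\alpha^{H-1}}$.
\end{theorem}

\paragraph{Comparisons and Discussions.}
The two theorems determine the minimax dependence on $d$, $K$ and the Lipschitz constants, up to logarithms and a power of $H$. For iterated CVaR we have $\cL\le H^2\alpha^{-H/2}$, so the base $\alpha^{-1/2}$ of the exponential is exact. The bound need not be tight for each individual risk measure.

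\begin{table}[t]
\centering
\caption{Regret bounds, omitting logarithms (including $\log A$) and powers of $H$. Here $\mathcal N$ is the covering number of the optimistic value functions.}\label{tab:cmp}
\smallskip
\begin{tabular}{llll}
\toprule
Model & Objective & Earlier bound & Theorem~\ref{thm:ub}\\
\midrule
Tabular & Lipschitz DRM & $\sum_hL_{\infty,h}\tilde L_{1,h-1}\sqrt{S^2AK}$ \citep{liang23} & $\cL\sqrt{SAK}$\\
Linear & Lipschitz DRM & none known to us & $\cL\sqrt{dK}$\\
Kernel & Lipschitz DRM & coherent, with a simulator \citep{lam23} & $\cL\sqrt{\gamma_KK}$\\
Linear & mean & $d\sqrt K$ \citep{he23} & $\sqrt{dK}$\\
Kernel & mean & $\sqrt{\gamma_K(\gamma_K+\log\mathcal N)K}$ \citep{yang20} & $\sqrt{\gamma_KK}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:cmp} lists earlier bounds. For the mean, our rate is consistent with the $d\sqrt K$ lower bound of \citet{zhou21}, where $\log A$ is of order $d$. It shows that such a lower bound needs a very large action set or a long horizon. For a Mat\'ern kernel of smoothness $\nu>1/2$ on an $m$-dimensional domain, $\gamma_K=\tO(K^{m/(2\nu+m)})$ \citep{vak21}. Corollary~\ref{cor:rates} then gives the exponent $(\nu+m)/(2\nu+m)$, which is the exponent of the lower bound for $m$-dimensional kernel bandits \citep{sca17}. The optimistic algorithms in the table keep two advantages: they have smaller powers of $H$, and they allow initial states that depend on the past.

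\section{Proof Sketch of Theorem~\ref{thm:ub}}\label{sec:pf}

\paragraph{Step 1: confidence without covering.}
The outputs of a dataset influence neither its inputs nor its target. Each regression therefore has a fixed design and a fixed target. At any given $x$, a weighted Dvoretzky--Kiefer--Wolfowitz inequality bounds its CDF error by $2\sqrt\iota\,u_\cD(x)$, with no dimension factor. This can fail on a set of \emph{bad} states, but every policy is unlikely to visit that set. We ignore it in this sketch.

\paragraph{Step 2: from $J$ policies to all policies.}
Fix a level. The policy updates telescope, so every active action satisfies
\[
1\ge\pi_h^{J+1}(a|s)\ge\frac1A\prod_{j=1}^J\frac{Z_h^j(s,a)^2}{U_h^j(s)^2},
\qquad\text{that is,}\qquad
\GM_j\,Z_h^j(s,a)\le A^{1/(2J)}\,\GM_j\,U_h^j(s).
\]
Thus geometric means turn an average over actions into a maximum over actions. By H\"older's inequality they also pass through transitions: $\cT_h(\GM_j\,U_{h+1}^j)\le\GM_j(\cT_hU_{h+1}^j)$. Together these give
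\[
W_h(s)\ge\min\Big\{H-h,\ \max_{a\text{ active}}\big[b_h(s,a;\cE_h)+\cT_hW_{h+1}(s,a)\big]\Big\}.
\]
The error of $\hat Q$ obeys the reverse recursion, so it is at most $W$. Hence every policy of level $\ell+1$ loses at most $4HW_1^\ell(s_1)$.

\paragraph{Step 3: on-policy uncertainty.}
Since $(\cT_hf)^2\le L_{1,h}P_hf^2$, the root mean square of $Z^j$ along $\pi^j$ grows by a factor $\sqrt{L_{1,h}}$ per step. The datasets of stage $j$ are collected by $\pi^j$ itself, so the elliptical potential argument bounds their widths. This gives $\sum_kW_1^\ell(s_1^k)^2=\tO(\mathrm{poly}(H)\,\cL^2\gamma_K/p_\ell)$.

\paragraph{Step 4: putting together.}
Level $\ell+1$ is played with probability $2p_\ell$. By Cauchy--Schwarz it contributes $\tO(\mathrm{poly}(H)\,\cL\sqrt{p_\ell\gamma_KK})$ to the regret. These terms form a geometric series.

\section{Conclusions}\label{sec:con}

Lipschitz dynamic risk measures can be learned in linear and kernel MDPs, in polynomial time and without a simulator, at the contextual bandit rate in the dimension and the number of episodes. In linear MDPs the worst-case price of risk sensitivity is the factor $\cL$, up to logarithms and a power of $H$.

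Several questions remain. The powers of $H$ and $\log A$ are not optimal. Initial states that depend on past trajectories break our independence argument, and we do not know whether the same rate holds for them. We also do not obtain a gap-dependent logarithmic bound.

\appendix

\section{Risk Measures}\label{app:rm}

We use the standard representations of a tail mean \citep[Chapter~4]{fol16}.

\begin{fact}\label{fct:cvar}
For a bounded random variable $X\ge0$ and $L\ge1$,
\[
\int_0^\infty\min\{1,L\,\bP(X>y)\}\,dy=\min_{c\ge0}\big\{c+L\,\bE(X-c)_+\big\}=\max\big\{\bE[wX]:0\le w\le L,\ \bE w=1\big\}.
\]
\end{fact}

\begin{lemma}[Envelope]\label{lem:env}
The following hold for bounded nonnegative functions.
\begin{enumerate}
\item[(a)] $\cT_h$ is monotone, subadditive and positively homogeneous, and $\cT_hf\le\sup f$.
\item[(b)] $(\cT_hf)^2\le L_{1,h}P_h(f^2)$.
\item[(c)] $\cT_h(\GM_j\,f_j)\le\GM_j(\cT_hf_j)$.
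\item[(d)] $|\tau_h(F)-\tau_h(G)|\le L_{1,h}\norm{F-G}_1$.
\item[(e)] $\rho_h(V,P_h(x))-\rho_h(V',P_h(x))\le\cT_h\big((V-V')_+\big)(x)$ for $V,V':\cS\to[0,H-h]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the last representation in Fact~\ref{fct:cvar}. Every weight $w$ there has $\bE w^2\le L_{1,h}$, so Cauchy--Schwarz gives (b). H\"older's inequality gives $\bE[w\GM_jf_j]\le\GM_j\,\bE[wf_j]$, which implies (c). Part (d) is immediate from the definition of $\tau_h$.

For (e), fix $c\ge0$ and let $V''=V\wedge(V'+c)$, which takes values in $[0,H-h]$. Monotonicity and translation invariance give
\[
\rho_h(V'',P_h(x))\le\rho_h(V',P_h(x))+c .
\]
Also $V-V''=((V-V')_+-c)_+$. Evaluating $V$ and $V''$ at the same state couples their laws, so Assumption~\ref{asp:rm} gives
\[
\rho_h(V,P_h(x))-\rho_h(V'',P_h(x))\le L_{1,h}\,P_h\big((V-V')_+-c\big)_+(x).
\]
Add the two inequalities and minimize over $c$.
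\end{proof}

\section{Subroutine}\label{app:sub}

\begin{lemma}[CDF regression]\label{lem:cdf}
Fix inputs $x_1,\dots,x_n$, a target $V:\cS\to[0,M]$ and a point $x$. Let the outputs $s_i'\sim P_h(x_i)$ be independent, and let $F$ be the CDF of $V$ under $P_h(x)$. If $\iota\ge16$, then with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:conf}
\big\lVert\hat F_\cD^M[V,x]-F\big\rVert_\infty\le2\sqrt\iota\,u_\cD(x).
\end{equation}
\end{lemma}

\begin{proof}
Write $u=u_\cD(x)$ and $w_i=w_i(x)$, and let $F_i$ be the CDF of $Y_i=V(s_i')$. Then
\[
\sum_iw_i^2=\phi(x)^\top\Lambda^{-1}(\Lambda-B^{-2}I)\Lambda^{-1}\phi(x)\le u^2 .
\]
For a threshold $y$, let $\theta_y$ be the vector that Assumption~\ref{asp:lin} provides for $\bI\{V\le y\}$. Since $\Lambda^{-1}\preceq B^2I$, the bias satisfies
\[
\Big|F(y)-\sum_iw_iF_i(y)\Big|=B^{-2}\big|\phi(x)^\top\Lambda^{-1}\theta_y\big|\le B^{-2}\,u\,B\norm{\theta_y}\le u .
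\]

Let $R=\sup_y|\sum_iw_i(\bI\{Y_i\le y\}-F_i(y))|$. By symmetrization with independent signs $\varepsilon_i$,
\[
\bE R\le2\,\bE\sup_y\Big|\sum_i\varepsilon_iw_i\bI\{Y_i\le y\}\Big| .
\]
Given the $Y_i$, these sums are partial sums of the $\varepsilon_iw_i$ in increasing order of $Y_i$. Doob's $L^2$ inequality bounds the expected maximum by $2u$, so $\bE R\le4u$. Changing $Y_i$ changes $R$ by at most $|w_i|$. McDiarmid's inequality therefore gives $R\le(4+\sqrt{\iota/2})u$ with probability at least $1-e^{-\iota}$. On this event,
\[
\lVert\tilde F-F\rVert_\infty\le\big(5+\sqrt{\iota/2}\big)u\le2\sqrt\iota\,u .
\]
Finally, $F$ is nondecreasing, at most $1$, and equal to $1$ on $[M,\infty)$. So passing from $\tilde F$ to $\hat F$ does not increase the error.
\end{proof}

\paragraph{Computation.}
The quantities $w_i(x)$ and $u_\cD(x)$ are given by the usual kernel ridge formulas, which need a Gram matrix of size at most $K$. In each episode we go through the regressions in the order of \texttt{PLAN}, and store the values of each target at the outputs of its dataset. Given these stored values, a function of step $h$ is evaluated at a state $s$ by running the earlier step-$h$ lines of \texttt{PLAN} at the $A$ points $(s,a)$. This takes $O(NJA)$ ridge predictions and no recursion over other states. Only stored and currently visited states are ever queried. The total cost is therefore $\mathrm{poly}(K,H,A)$.

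\section{Proof of the Regret Upper Bound}\label{app:ub}

A superscript $k$ marks an object computed by \texttt{PLAN} in episode $k$. Let $\bE^{k,\ell,j}$ denote expectation over a fresh trajectory of $\pi^{k,\ell,j}$ from $s_1^k$, with the data held fixed. Each dataset of level $\ell$ is drawn with probability $q_\ell=p_\ell/(2J(H-1))$.

\paragraph{Step 1: confidence without covering.}

\begin{lemma}[Independence]\label{lem:ind}
Fix an episode, one of the regressions that \texttt{PLAN} runs in it, and a point $x$. Then \eqref{eq:conf} holds with probability at least $1-e^{-\iota}$.
\end{lemma}

\begin{proof}
Generate each episode $k$ from two independent seeds. The seed $\omega_k$ determines the drawn dataset, and hence its step $h$. It also determines the numbers $\chi_i$ and the randomness of all transitions except the one at step $h$. The seed $\xi_k$ is uniform on $[0,1]$ and determines the stored output through $s_{h+1}^k=\psi_h((s_h^k,a_h^k),\xi_k)$. Here $\psi_h$ is a measurable map with $\psi_h(x,\xi_k)\sim P_h(x)$, which exists because $\cS$ is standard Borel.

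Condition on $\omega_1,\dots,\omega_K$. This fixes which episodes feed which dataset. List the regression datasets in the order in which \texttt{PLAN} uses them. That is, for $\ell=1,\dots,N$ in turn, list
\[
\cD_{H-1}^{\ell,1},\dots,\cD_1^{\ell,1},\quad\dots,\quad\cD_{H-1}^{\ell,J},\dots,\cD_1^{\ell,J},\quad\cE_{H-1}^\ell,\dots,\cE_1^\ell .
\]
Let $\Xi^{\ell,j}$ be the collection of seeds $\xi_k$ of all datasets listed before $\cD_{H-1}^{\ell,j}$.

We claim that the policies $\pi^{k,\ell,j}$ for all $k$, and all inputs ever stored in the datasets $\cD_h^{\ell,j}$ and $\cE_h^{\ell,j}$, are functions of $\Xi^{\ell,j}$. We use induction on $(\ell,j)$ in lexicographic order. The policy $\pi^{k,\ell,j}$ is computed from
\begin{enumerate}
\item[(i)] the datasets of levels below $\ell$,
\item[(ii)] the steering datasets of level $\ell$ and stages below $j$,
\item[(iii)] the inputs of the evaluation datasets of level $\ell$ and stages below $j$.
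\end{enumerate}
All inputs in (i)--(iii) are functions of $\Xi^{\ell,j}$ by the induction hypothesis. The outputs in (i) and (ii) are functions of those inputs and of seeds in $\Xi^{\ell,j}$. So $\pi^{k,\ell,j}$ is a function of $\Xi^{\ell,j}$. If episode $k$ plays this policy, the stored input is determined by the policy, by $\omega_k$ and by the fixed state $s_1^k$. This proves the claim.

The target $U_{h+1}^{k,\ell,j}$ is computed from $\pi^{k,\ell,j}$, from inputs of stage $(\ell,j)$, and from the $\cD_{h'}^{\ell,j}$ with $h'>h$. The target $\hat V_{h+1}^{k,\ell}$ is computed from lower levels and from the $\cE_{h'}^\ell$ with $h'>h$. So for every dataset in the list, the inputs and the target are functions of the seeds of earlier datasets. Condition on those seeds as well. The seeds of the dataset itself remain independent and uniform, and Lemma~\ref{lem:cdf} applies.
\end{proof}

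Call a state $s$ \emph{bad} at step $h$ of episode $k$ if \eqref{eq:conf} fails at $(s,a)$ for some action $a$ and one of the $N(J+1)$ regressions of that step. Let $\cB_h^k$ be the set of such states. Let $\mu_h^k$ be the law of $s_h$ when actions are uniformly random and $s_1=s_1^k$. This measure is not random, and the law of $s_h$ under any policy from $s_1^k$ is at most $A^{h-1}\mu_h^k$. Put
\[
\beta_k=\sum_{h=1}^{H-1}A^{h-1}\mu_h^k(\cB_h^k).
\]

\begin{fact}\label{fct:mart}
Let $X_k\in[0,1]$ be adapted to $(\cF_k)$, and let $m_k=\bE[X_k|\cF_{k-1}]$. Each of the inequalities $\sum_km_k\le2\sum_kX_k+2\iota$ and $\sum_kX_k\le2\sum_km_k+\iota$ holds with probability at least $1-e^{-\iota}$.
\end{fact}

\begin{proof}
On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence $\exp\sum_k(m_k/2-X_k)$ and $\exp\sum_k(X_k-2m_k)$ have mean at most $1$. Apply Markov's inequality.
\end{proof}

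\begin{lemma}[Good event]\label{lem:good}
With probability at least $1-\delta/2$, we have $\sum_k\beta_k\le1$, and for all $\ell,j,h$ and $\cD\in\{\cD_h^{\ell,j},\cE_h^{\ell,j}\}$,
\begin{equation}\label{eq:pot}
\sum_{k=1}^K\bE^{k,\ell,j}\big[1\wedge u_\cD^k(s_h,a_h)^2\big]\le\frac{4(\gamma_K+\iota)}{q_\ell}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ind}, a fixed state lies in $\cB_h^k$ with probability at most $AN(J+1)e^{-\iota}$. Since $\sum_{h<H}A^{h-1}\le A^{H-1}$, Fubini's theorem gives
\[
\bE\sum_k\beta_k\le2KNJA^He^{-\iota}\le\delta/4 .
\]
Markov's inequality gives the first claim with probability at least $1-\delta/4$.

For the second, let $X_k=1\wedge u_\cD^k(s_h^k,a_h^k)^2$ if $\cD$ is drawn in episode $k$, and $X_k=0$ otherwise. Adding an input $x$ to $\cD$ multiplies the determinant in the definition of the information gain by $1+u_\cD(x)^2$. Since $1\wedge y\le2\log(1+y)$, we get $\sum_kX_k\le2\gamma_K$. Given the past, the mean of $X_k$ is $q_\ell$ times the $k$th term of \eqref{eq:pot}. Now apply Fact~\ref{fct:mart} and a union bound over at most $2NJH$ datasets, using $2NJHe^{-\iota}\le\delta/4$.
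\end{proof}

We record what \eqref{eq:conf} gives at a state $s\notin\cB_h$, dropping $k$. By Assumption~\ref{asp:rm} and Lemma~\ref{lem:env}(d), every $x=(s,a)$ satisfies
\begin{gather}
\big|\hat Q_h^\ell(x)-r_h(x)-\rho_h(\hat V_{h+1}^\ell,P_h(x))\big|\le b_h(x;\cE_h^\ell),\label{eq:Q}\\
Z_h^{\ell,j}(x)\ge\min\big\{2(H-h),\ \cT_hU_{h+1}^{\ell,j}(x)+2b_h(x;\cE_h^\ell)\big\},\label{eq:Zlow}\\
Z_h^{\ell,j}(x)\le\cT_hU_{h+1}^{\ell,j}(x)+4b_h(x;\cD_h^{\ell,j})+2b_h(x;\cE_h^{\ell,j}).\label{eq:Zup}
\end{gather}
In \eqref{eq:Zlow} we also used $b_h(x;\cE_h^\ell)\le b_h(x;\cE_h^{\ell,j})$, which holds because $\cE_h^\ell$ contains $\cE_h^{\ell,j}$.

\paragraph{Step 2: from $J$ policies to all policies.}
This step is deterministic and concerns one episode, so we continue to drop $k$.

\begin{lemma}[Geometric-mean certificate]\label{lem:gm}
Let $h<H$, $s\notin\cB_h$, $a\in\cA_h^\ell(s)$ and $x=(s,a)$. Then
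\[
W_h^\ell(s)\ge\min\big\{H-h,\ b_h(x;\cE_h^\ell)+\cT_hW_{h+1}^\ell(x)\big\}.
\]
In particular, $W_h^\ell(s)\ge\cT_hW_{h+1}^\ell(x)$.
\end{lemma}

\begin{proof}
Drop $\ell$ and put $G_h=\GM_j\,U_h^j$. The update rule gives
\[
\pi_h^{J+1}(a|s)=\pi_h^1(a|s)\prod_{j=1}^J\frac{Z_h^j(x)^2}{U_h^j(s)^2}.
\]
The left side is at most $1$, and $\pi_h^1(a|s)\ge1/A$. Hence
\begin{equation}\label{eq:tele}
\GM_j\,Z_h^j(x)\le A^{1/(2J)}G_h(s).
\end{equation}

Let $M=2(H-h)$, $b=b_h(x;\cE_h)$, $y_j=\cT_hU_{h+1}^j(x)\in[0,M]$ and $y=\GM_j\,y_j$. We claim that
\begin{equation}\label{eq:trunc}
\GM_j\,Z_h^j(x)\ge\min\{M/2,\ b+y\}.
\end{equation}
If $2b\ge M$, then \eqref{eq:Zlow} gives $Z_h^j(x)=M$ for all $j$, and the claim holds. Otherwise \eqref{eq:Zlow} gives $Z_h^j(x)\ge2b+(1-2b/M)y_j$, because the right side is at most $M$ and at most $2b+y_j$. The geometric mean is superadditive, so
\[
\GM_j\,Z_h^j(x)\ge2b+(1-2b/M)\,y=y+2b\,(1-y/M).
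\]
This is at least $y+b$ if $y\le M/2$, and at least $y>M/2$ otherwise. This proves \eqref{eq:trunc}.

By Lemma~\ref{lem:env}(c), $y\ge\cT_hG_{h+1}(x)$. Combine \eqref{eq:tele} and \eqref{eq:trunc}, and multiply by $c=A^{(H-h-1)/(2J)}\ge1$. Since $cG_{h+1}\ge W_{h+1}$,
\[
A^{(H-h)/(2J)}G_h(s)\ge\min\{H-h,\ b+\cT_h(cG_{h+1})(x)\}\ge\min\{H-h,\ b+\cT_hW_{h+1}(x)\}.
\]
This gives the first claim. The second follows because $W_{h+1}\le H-h$.
\end{proof}

To account for bad states, define $\zeta_H=0$ and
\[
\zeta_h(s)=\begin{cases}1,&s\in\cB_h,\\ \max_{a\in\cA}\cT_h\zeta_{h+1}(s,a),&s\notin\cB_h.\end{cases}
\]
Then $\zeta_h\in[0,1]$, and $\cT_h\zeta_{h+1}(s,a)\le\zeta_h(s)$ for all $s$ and $a$. By Lemma~\ref{lem:env}(b),
\[
\zeta_h(s)^2\le\bI\{s\in\cB_h\}+L_{1,h}\sum_aP_h(\zeta_{h+1}^2)(s,a).
\]
Unrolling this and using $\tilde L_{1,h-1}\le\cL^2$ gives
\begin{equation}\label{eq:zeta}
\zeta_1^k(s_1^k)^2\le\sum_{h=1}^{H-1}\tilde L_{1,h-1}A^{h-1}\mu_h^k(\cB_h^k)\le\cL^2\beta_k .
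\end{equation}

\begin{lemma}[Elimination]\label{lem:elim}
Let $\pi$ be a deterministic policy that is greedy at step $H$ and has $\pi_h(s)\in\cA_h^{\ell+1}(s)$ for all $h<H$ and all $s$. Then
\[
V_1^*-V_1^\pi\le4HW_1^\ell+4\ell H^2\zeta_1 .
\]
\end{lemma}

\begin{proof}
Let $Q^\ell,V^\ell$ be the optimal values when the actions at steps $h<H$ are restricted to $\cA_h^\ell(s)$. Thus $V^1=V^*$. Put $Y_h=W_h^\ell+H\zeta_h$. We prove three bounds by backward induction on $h$. At step $H$ all the value functions involved coincide.

\emph{(i) For $a\in\cA_h^\ell(s)$, we have $|\hat Q_h^\ell-Q_h^\ell|(s,a)\le Y_h(s)$. Hence $|\hat V_h^\ell-V_h^\ell|\le Y_h$.}

The difference is always at most $H-h$. So we may assume that $s\notin\cB_h$ and $W_h^\ell(s)<H-h$. By \eqref{eq:Q}, Lemma~\ref{lem:env}(a,e) and the induction hypothesis, the difference at $x=(s,a)$ is at most
\[
b_h(x;\cE_h^\ell)+\cT_hW_{h+1}^\ell(x)+H\cT_h\zeta_{h+1}(x).
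\]
By Lemma~\ref{lem:gm}, this is at most $Y_h(s)$.

\emph{(ii) $V_h^\ell-V_h^{\ell+1}\le2H(H-h)\zeta_h$.}

Let $a^*$ and $\hat a$ maximize $Q_h^\ell(s,\cdot)$ and $\hat Q_h^\ell(s,\cdot)$ over $\cA_h^\ell(s)$. The action $\hat a$ is never eliminated. If $a^*$ is eliminated, then (i) gives
\[
Q_h^\ell(s,a^*)\le\hat Q_h^\ell(s,\hat a)-2W_h^\ell(s)+Y_h(s)\le Q_h^\ell(s,\hat a)+2H\zeta_h(s).
\]
So in either case some $a\in\cA_h^{\ell+1}(s)$ has $V_h^\ell(s)-Q_h^\ell(s,a)\le2H\zeta_h(s)$. By Lemma~\ref{lem:env}(e) and the induction hypothesis,
\[
Q_h^\ell(s,a)-Q_h^{\ell+1}(s,a)\le2H(H-h-1)\zeta_h(s).
\]
Add the two bounds and use $Q_h^{\ell+1}(s,a)\le V_h^{\ell+1}(s)$.

\emph{(iii) $V_h^\ell-V_h^\pi\le4(H-h)Y_h$.}

This is trivial on $\cB_h$, where $Y_h\ge H$. Let $s\notin\cB_h$ and $x=(s,\pi_h(s))$. By (i) and the elimination rule,
\[
V_h^\ell(s)-Q_h^\ell(x)\le\hat V_h^\ell(s)-\hat Q_h^\ell(x)+2Y_h(s)\le4Y_h(s).
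\]
By Lemma~\ref{lem:env}(a,e), the induction hypothesis and Lemma~\ref{lem:gm},
\[
Q_h^\ell(x)-Q_h^\pi(x)\le4(H-h-1)\,\cT_hY_{h+1}(x)\le4(H-h-1)Y_h(s).
\]
Adding these proves (iii).

Finally, apply (ii) to the levels $1,\dots,\ell-1$ and (iii) to level $\ell$. This gives
\[
V_1^*-V_1^\pi\le2(\ell-1)H^2\zeta_1+4H(W_1^\ell+H\zeta_1),
\]
which implies the lemma.
\end{proof}

\paragraph{Step 3: on-policy uncertainty.}

\begin{lemma}\label{lem:width}
On the event of Lemma~\ref{lem:good}, every level $\ell$ satisfies
\[
\sum_{k=1}^KW_1^{k,\ell}(s_1^k)^2\le2500\,\cL^2\,\frac{HJ\iota(\gamma_K+\iota)}{p_\ell}.
\]
\end{lemma}

\begin{proof}
Fix $\ell$ and $j$ and drop them from $Z$ and $U$. For a sequence of functions $f=(f^k)_{k\in[K]}$, define the seminorm
\[
\norm f_h=\Big(\sum_{k=1}^K\bE^{k,\ell,j}\big[f^k(s_h,a_h)^2\big]\Big)^{1/2}.
\]
We always have $Z_h^k\le2(H-h)\le2L_{\infty,h}$. Together with \eqref{eq:Zup}, this gives at every point $x=(s,a)$
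\[
Z_h^k(x)\le\cT_hU_{h+1}^k(x)+\sqrt\iota\,L_{\infty,h}\Big(8\big(1\wedge u^k_{\cD_h^{\ell,j}}(x)\big)+4\big(1\wedge u^k_{\cE_h^{\ell,j}}(x)\big)\Big)+2L_{\infty,h}\bI\{s\in\cB_h^k\}.
\]
We bound the seminorm of each term. By Lemma~\ref{lem:env}(b) and the definition of $U_{h+1}$,
\[
\norm{\cT_hU_{h+1}}_h^2\le L_{1,h}\sum_k\bE^{k,\ell,j}\big[U_{h+1}^k(s_{h+1})^2\big]=L_{1,h}\norm{Z_{h+1}}_{h+1}^2,
\]
with the convention $\norm{Z_H}_H=0$. By \eqref{eq:pot}, each term $1\wedge u$ has seminorm at most $2\sqrt{(\gamma_K+\iota)/q_\ell}$. The indicator has squared seminorm at most $\sum_k\beta_k\le1$. The triangle inequality and $\iota\ge16$ now give
\[
\norm{Z_h}_h\le\sqrt{L_{1,h}}\,\norm{Z_{h+1}}_{h+1}+25L_{\infty,h}\sqrt{\iota(\gamma_K+\iota)/q_\ell}.
\]
Unrolling this recursion yields
\[
\sum_kU_1^{k,\ell,j}(s_1^k)^2=\norm{Z_1}_1^2\le625\,\cL^2\iota(\gamma_K+\iota)/q_\ell .
\]
Since $A^{H/J}\le2$ and a geometric mean is at most the arithmetic mean, $(W_1^{k,\ell})^2\le\frac2J\sum_j(U_1^{k,\ell,j})^2$. The lemma follows from $1/q_\ell\le2JH/p_\ell$.
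\end{proof}

\paragraph{Step 4: putting together.}
Let $m_k$ be the conditional mean of the regret of episode $k$ given the past. An episode of level $1$ loses at most $H$, and Lemma~\ref{lem:elim} applies to all other levels. Hence
\[
m_k\le p_1H+4H\sum_{\ell=1}^{N-1}p_{\ell+1}W_1^{k,\ell}(s_1^k)+4NH^2\zeta_1^k(s_1^k).
\]
By \eqref{eq:par} we have $Kp_1\le2$ and $p_{\ell+1}=2p_\ell$. Also $p_\ell\le2^{\ell-N}$, so $\sum_{\ell<N}\sqrt{p_\ell}\le5/2$. On the event of Lemma~\ref{lem:good}, apply Cauchy--Schwarz over $k$ together with Lemma~\ref{lem:width} and \eqref{eq:zeta}. This gives
\[
\sum_km_k\le2H+1000\,H\cL\sqrt{HJ\iota(\gamma_K+\iota)K}+4NH^2\cL\sqrt K .
\]
The regret of each episode lies in $[0,H]$. So Fact~\ref{fct:mart} gives $\Reg(K)\le2\sum_km_k+H\iota$ with probability at least $1-\delta/2$. Each of $H$, $J$ and $N$ is at most $2\iota$, and $\cL\ge1$. Therefore every term is $O\big(H^{3/2}\iota\cL\sqrt{(\gamma_K+\iota)K}\big)$. A union bound completes the proof of Theorem~\ref{thm:ub}.\qed

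\section{Proof of the Regret Lower Bound}\label{app:lb}

We place independent two-armed bandits at the ends of rarely completed chains. Such chains were used for iterated CVaR by \citet{du23} and \citet{chen24}.

\paragraph{Step 1: risk measures.}
Fix a step $h\in[H-1]$, to be chosen later. For $t\ne h$, let $\rho_t$ be CVaR at level $1/L_{1,t}$, that is, the mean of the lower $1/L_{1,t}$ tail. Let $I\subseteq[0,1]$ be an interval of length $1/L_{1,h}$ with midpoint $1-q_0$, and put
\[
\rho_h(F)=L_{1,h}\int_IF^{-1}(y)\,dy .
\]
Since $\norm{F-G}_1=\int_0^1|F^{-1}-G^{-1}|$, these risk measures satisfy Assumption~\ref{asp:rm}. Suppose that $X$ equals $H-h$ with probability $q$ and $0$ otherwise. If $|q-q_0|\le1/(2L_{1,h})$, then
\begin{equation}\label{eq:slope}
\rho_h(X)=\tfrac12(H-h)+L_{\infty,h}(q-q_0).
\end{equation}

\paragraph{Step 2: hard instances.}
Let $n=\lfloor d/2\rfloor-1\ge d/5$. The states are $1,\dots,n$ and two absorbing states $\mathsf g$ and $\mathsf b$. The actions are $\pm1$. The features are orthonormal vectors, one for each pair $(i,a)$ and one for each absorbing state. Assumption~\ref{asp:lin} then holds in dimension $d$ with $B=\sqrt d$. The reward is $r_t(s,a)=\bI\{s=\mathsf g,\ t>h\}$. The initial states cycle through $1,\dots,n$, so each occurs at most $2K/n$ times. Put
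\[
v=q_0(1-q_0),\qquad \eta=\tfrac18\sqrt{nv\tilde L_{1,h-1}/K}.
\]
Since $K\ge d\cL^2$, we have $\eta\le1/(4L_{1,h})\le\min\{q_0,1-q_0\}/2$.

An instance is indexed by $\theta\in\{\pm1\}^n$. At a step $t<h$, state $i$ stays at $i$ with probability $1/L_{1,t}$ and otherwise moves to $\mathsf g$, whatever the action. At step $h$, the pair $(i,a)$ moves to $\mathsf g$ with probability $q_0+\eta a\theta_i$ and otherwise to $\mathsf b$. After step $h$ all states are absorbing.

Up to step $h+1$, the state $\mathsf g$ has the largest possible value $H-h$. So for $t<h$, the lower tail is exactly the event of staying at $i$, and $V_t^\pi(i)=V_{t+1}^\pi(i)$. By \eqref{eq:slope},
\begin{equation}\label{eq:gap}
V_1^*(i)-V_1^\pi(i)=2\eta L_{\infty,h}\,\bI\{\pi_h(i)\ne\theta_i\}.
\end{equation}

\paragraph{Step 3: change of measure.}
Let $\theta'$ differ from $\theta$ only in coordinate $i$. The two instances differ only at state $i$ in step $h$. An episode that starts at $i$ gets there with probability $1/\tilde L_{1,h-1}$, and no other episode does. For Bernoulli laws, $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$, which is at most $16\eta^2/v$ here. By the chain rule, the Kullback--Leibler divergence between the laws of the whole interaction is at most
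\[
\frac{2K}{n}\cdot\frac1{\tilde L_{1,h-1}}\cdot\frac{16\eta^2}{v}=\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. Hence $\bP_\theta(\pi_h^k(i)\ne\theta_i)+\bP_{\theta'}(\pi_h^k(i)\ne\theta_i')\ge1/2$ for every $k$. Averaging \eqref{eq:gap} over $\theta$ shows that some instance has
\[
\bE[\Reg(K)]\ge\frac{K\eta L_{\infty,h}}2\ge\frac{L_{\infty,h}}{36}\sqrt{v\,\tilde L_{1,h-1}\,dK}.
\]

For the first claim of Theorem~\ref{thm:lb}, take $q_0=1/2$, so that $v=1/4$, and let $h$ index the largest term of $\cL$. For the second, take $h=H-1$ and $I=[0,\alpha]$. Then $\rho_h$ is CVaR at level $\alpha$, $L_{\infty,h}=1/\alpha$, $\tilde L_{1,h-1}=\alpha^{-(H-2)}$ and $v\ge\alpha/4$.\qed

\end{document}
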